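# A HANKEL FORMULA FOR THE NUMBER OF BITS NEEDED TO PREDICT A GAUSSIAN PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory an arbitrary finite-state machine must retain between observations in order to predict a known stationary Gaussian process with excess mean-square risk $\varepsilon$. The answer is a harmonic sum, over all window lengths, of numerical ranks of finite Hankel sections of the predictor, taken in innovation coordinates. This sum gives a lower bound for every purely nondeterministic process of full rank. If the cumulative error of the truncated autoregression grows subpolynomially, we prove a matching upper bound, up to a factor $1+o(1)$ in memory and the replacement of $\varepsilon$ by $\varepsilon^{1+o(1)}$. The formula therefore determines the leading constant of polylogarithmic memory laws. In particular, a causal invertible scalar FARIMA process with $0<|d|<\frac12$ requires

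$$(1+o(1))\,\frac{\log^3(1/\varepsilon)}{24\pi^2}$$

nats, whatever the value of $d$. We also construct processes that need asymptotically the same linear state dimension but different amounts of memory.

## 1. Introduction

A recurrent sequence model passes finitely many bits from one time step to the next. The paper [1] evaluates such a summary by its *state defect*, the excess risk over the full-past Bayes predictor. It obtains quantitative laws for linear states of a given dimension, and it asks for canonical compressibility numbers, matched two-sided bounds, and a passage to learned states.

For unrestricted update rules, dimension is no constraint, because one real number can encode the entire history. A law valid for all architectures must count something else. We count states. Let $\mathcal B(\varepsilon)$ be the logarithm of the least number of states of a machine with defect at most $\varepsilon$. The machine may perform any computation within a step, and only what it retains is charged.

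Let $r(N,T)$ be the least rank that approximates the $N\times T$ Hankel section of the predictor, in innovation coordinates, with squared Frobenius error at most $T/N$. Put

$$\mathcal H(N):=\sum_{T=1}^N\frac{r(N,T)}{2T}.$$

Our main theorem states that, for every $\eta\in(0,1)$ and all small $\varepsilon$,

$$(1-\eta)\,\mathcal H(\varepsilon^{-1+\eta})\le \mathcal B(\varepsilon)\le(1+\eta)\,\mathcal H(\varepsilon^{-1-\eta}).$$

The lower bound holds for every purely nondeterministic Gaussian process of full rank. The upper bound also needs Assumption 2.4, a growth condition on the error of the truncated autoregression. The exponential and polynomial AR-tail classes of [1] satisfy it, as do the FARIMA classes.

When the spectral density is bounded above and below, each $r(N,T)$ is a lower bound on linear state dimension of the type proved in [1, Theorem 11.4]. Those bounds are used one window at a time. For memory, the obstructions from different windows add, and their sum is attained.

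Several lines of earlier work are close. Song [2] proves that algebraic and fractional memory require linear state dimension of order $\log^2(1/\varepsilon)$, and obtains barriers for uniformly contractive nonlinear recurrences. Mullis and Roberts [3] show that Hankel singular values govern roundoff noise among linear realizations of a given filter. The past–future information bottleneck [4] treats a single compression of the past, without recursive updating. That repeated compression has an additional cost is known for sums and means [5, 6, 7]. Feng and Meng [8] study retained memory for finite-alphabet sources, and Andersson and Yehudayoff [9] study buffer size for exact convolution. To our knowledge, neither the formula above nor the cubic FARIMA law was known.

Section 3 proves the lower bound by showing that the predictive laws attached to the states have dimension about $r(N,T)$ or more at resolution $\sqrt{T/N}$. Section 4 builds a machine that stores a fictitious history and resamples its older parts less often than its recent ones. Two borrowed devices enter there: the forward–backward martingale decomposition [10] and channel simulation by rejection sampling [11]. Section 5 evaluates the formula.

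## 2. Setting and Main Theorem

Let $(x_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian process in $\mathbb R^q$. Write $\mathcal F_t:=\sigma(x_s:s\le t)$ and $m_t^\star:=\mathbb E[x_{t+1}\mid\mathcal F_t]$. Logarithms are natural, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

**Assumption 2.1 (Szegö regime).** The process is purely nondeterministic of full rank. Thus it has a Wold representation

$$x_t=\sum_{k\ge0}C_ke_{t-k},$$

with $e_t$ i.i.d. $N(0,I_q)$, $C_0$ invertible, and $\mathcal F_t=\sigma(e_s:s\le t)$.

**Definition 2.2 (Memory).** A *finite-state predictor* consists of a finite set $\mathcal Z$, an initial state $z_0$, and measurable maps $F,G$. It runs by $z_t=F(z_{t-1},x_t)$ and predicts $x_{t+1}$ by $G(z_t)$. Its *defect* is

$$\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\mathbb E\|m_t^\star-G(z_t)\|^2 .$$

The *memory* $\mathcal B(\varepsilon)$ is the least value of $\log|\mathcal Z|$ among predictors with defect at most $\varepsilon$.

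Let $\sum A_jz^j$ be the power-series inverse of $C(z)=\sum C_kz^k$. For $t\ge1$,

$$y_t:=\sum_{j=0}^{t-1}A_jx_{t-j}=e_t+\sum_{s\ge0}K_{ts}e_{-s},\tag{2.1}$$

where

$$K_{ts}=\sum_{j=0}^{t-1}A_jC_{t+s-j}=-\sum_{i=0}^sA_{t+i}C_{s-i}.$$

Replacing $x_t$ by $C_0^{-1}x_t$ leaves $K$ unchanged and alters defects by bounded factors. Such factors do not affect our asymptotic statements, so we assume $C_0=I_q$ through Section 4. Then $P_j:=-A_j$ are the autoregressive coefficients, and

$$K_{N,T}:=[K_{ts}]_{1\le t\le N,\,0\le s<T}=\Gamma_{N,T}\,[C_{s-i}]_{0\le i,s<T},\qquad \Gamma_{N,T}:=[P_{t+i}]_{1\le t\le N,\,0\le i<T},\tag{2.2}$$

with $C_k=0$ for $k<0$.

**Definition 2.3 (Harmonic Hankel rank).** Set

$$r(N,T):=\min\Big\{r\ge0:\sum_{k>r}\sigma_k(K_{N,T})^2\le\frac TN\Big\},\qquad \mathcal H(N):=\sum_{T=1}^N\frac{r(N,T)}{2T}.$$

For noninteger $N$, read $\mathcal H(\lfloor N\rfloor)$.

Singular values do not decrease when rows or columns are added. Hence

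$$r(N,T)\le r(N',T')\quad\text{if } N\le N',\ T\le T',\ T'/N'\le T/N.\tag{2.3}$$

In particular, $\mathcal H$ is nondecreasing.

**Assumption 2.4 (Subpolynomial truncation cost).** As $N\to\infty$,

$$1+\|K_{N,\infty}\|_F^2=N^{o(1)}.$$

By (2.1), $\|K_{N,\infty}\|_F^2$ is the sum over $0\le L<N$ of the defects of the truncated autoregressions $\sum_{j\le L}P_jx_{t+1-j}$. It suffices that these defects be $O(1/L)$. For example, this holds if the spectral density is bounded and $\|P_j\|=O(1/j)$.

**Theorem 2.5 (Memory formula).** *Suppose Assumption 2.1 holds, and let $0<\eta<1$. For all sufficiently small $\varepsilon$:*

(i) *$\mathcal B(\varepsilon)\ge(1-\eta)\mathcal H(\varepsilon^{-1+\eta})$, even if $F$ and $G$ are allowed to depend on time;*

(ii) *if Assumption 2.4 also holds, then $\mathcal B(\varepsilon)\le(1+\eta)\mathcal H(\varepsilon^{-1-\eta})$.*

**Corollary 2.6 (Sharp constants and exponents).** *Suppose both assumptions hold, and let $c,\gamma>0$. If $\mathcal H(N)\sim c\log^\gamma N$, then $\mathcal B(\varepsilon)\sim c\log^\gamma(1/\varepsilon)$. If $\mathcal H(N)=N^{\gamma+o(1)}$, then $\mathcal B(\varepsilon)=\varepsilon^{-\gamma+o(1)}$.*

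*Proof.* Let $\varepsilon\to0$ and then $\eta\to0$ in Theorem 2.5. □

## 3. The Lower Bound for Arbitrary Machines

Fix a possibly time-dependent predictor with defect at most $\varepsilon$. We write $I$ for mutual information, $h$ for differential entropy, and $x_{(a,b]}$ for $(x_{a+1},\dots,x_b)$.

### 3.1. Information lost across a window

The first lemma is an information-theoretic form of the accumulation of distortion used for sums in [5, 6]. The main point is that the bound (3.2) does not grow with $N$.

**Lemma 3.1 (Choice of a time).** *Let $\emptyset\ne\mathcal T\subseteq\{1,\dots,N\}$ and $\varepsilon':=3|\mathcal T|\varepsilon$. There is $t\ge N$ such that, for every $T\in\mathcal T$,*

$$I(\mathcal F_{t-T};x_{(t-T,t]}\mid z_{t-T})\le T\varepsilon',\tag{3.1}$$

$$I(z_{t-T},x_{(t-T,t]};x_{(t,t+N]}\mid z_t)\le T\varepsilon',\tag{3.2}$$

$$I(\mathcal F_{t-T};x_{(t-T,t+N]}\mid z_{t-T})\le N\varepsilon'.\tag{3.3}$$

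*Proof.* For $0\le a<n$, put

$$\iota(a,n):=h(x_n\mid z_a,x_{(a,n-1]})-h(e_n)=I(\mathcal F_a;x_n\mid z_a,x_{(a,n-1]})\ge0 .$$

The recursion for the state makes $\iota(a,n)$ nondecreasing in $a$. Bounding entropy by cross-entropy against $N(G(z_{n-1}),I_q)$ gives

$$\iota(n-1,n)\le\tfrac12\mathbb E\|m_{n-1}^\star-G(z_{n-1})\|^2 .$$

By the chain rule, the left sides of (3.1) and (3.3) are sums of $T$ and $T+N$ consecutive terms $\iota(t-T,n)$. Their upper Cesàro means in $t$ are therefore at most $T\varepsilon/2$ and $N\varepsilon$.

The left side of (3.2) equals

$$\sum_{n=t+1}^{t+N}\big[\iota(t,n)-\iota(t-T,n)\big].$$

For fixed $n$, the brackets are nonnegative, and their sum over $T\le t<n$ telescopes to at most $T\iota(n-1,n)$. So this upper Cesàro mean is also at most $T\varepsilon/2$.

Divide the three quantities by $T$, $T$ and $N$, and sum over $\mathcal T$. The result has upper mean at most $2|\mathcal T|\varepsilon<\varepsilon'$, so it is below $\varepsilon'$ at some time. □

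**Remark 3.2.** Take $\mathcal T=\{N\}$ and $\varepsilon=1/N$. Then (2.1) and (3.1) give

$$\tfrac12\log\det(I+K_{N,\infty}K_{N,\infty}^\top)\le \mathcal B(1/N)+3 .$$

If $K$ is a bounded operator, that is, if past and future are at a positive angle, the left side is comparable to $\|K_{N,\infty}\|_F^2$. Among such processes, Assumption 2.4 therefore holds whenever $\mathcal B(\varepsilon)\le\varepsilon^{-o(1)}$.

### 3.2. Predictive laws as translates

Fix an integer $J$ with $2/(J+1)<\eta$, and put

$$R:=\big\lfloor(12(J+1)\varepsilon)^{-1/(J+1)}\big\rfloor,\qquad N:=R^J,\qquad\mathcal T:=\{1,R,\dots,R^J\}.$$

Then $\varepsilon'\le1/(4NR)$. Take the time supplied by Lemma 3.1 and relabel it as $0$. Let $z$ be the state at that time. The vector $y=(y_1,\dots,y_N)$ is an invertible linear image of $x_{(0,N]}$. Define $\nu_z:=\operatorname{Law}(y\mid z)$.

We use the Hellinger distance $d_H(\mu,\nu):=\|\sqrt\mu-\sqrt\nu\|_2$, whose square is at most the relative entropy. The translate of a law $Q$ by $v$ is written $Q+v$.

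For $T\in\mathcal T$, abbreviate

$$\zeta:=z_{-T},\quad b:=(x_0,\dots,x_{1-T}),\quad \xi:=(e_0,\dots,e_{1-T}),\quad\Gamma:=\Gamma_{N,T},$$

$$\Delta:=\sqrt{T/N},\qquad\delta:=\Delta/\sqrt R .$$

By (2.2), $\Gamma b-K_{N,T}\xi$ is $\mathcal F_{-T}$-measurable. Hence

$$y=\Gamma b+u+e,$$

where $u$ is $\mathcal F_{-T}$-measurable and $e=(e_1,\dots,e_N)$. Set $Q_\zeta:=\operatorname{Law}(u+e\mid\zeta)$.

**Lemma 3.3 (Translation structure).** *We have*

$$\mathbb E\,d_H(\nu_z,Q_\zeta+\Gamma b)^2\le\delta^2,\qquad d_H(Q_\zeta,Q_\zeta+v)\le\|v\|/2 .\tag{3.4}$$

*Moreover, outside a set of values of $\zeta$ of probability at most $4/R$,*

$$d_H(Q_\zeta,Q_\zeta+v)\ge\min(\|v\|,3)/12\qquad\text{for all }v.\tag{3.5}$$

*Proof.* The mean relative entropy of $\operatorname{Law}(y\mid\zeta,b)$ with respect to $\nu_z$ is the left side of (3.2). With respect to $Q_\zeta+\Gamma b$, it is $I(u+e;b\mid\zeta)$, which is at most the left side of (3.1). Both are at most $\delta^2/4$, so the triangle inequality gives the first claim.

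The second claim follows from convexity of $d_H^2$, since $Q_\zeta$ is a mixture of laws $N(u,I)$ and

$$d_H(N(0,I),N(v,I))^2=2\big(1-e^{-\|v\|^2/8}\big).$$

Next, $u+e=y-\Gamma b$ is a function of $x_{(-T,N]}$. Thus (3.3) gives

$$\mathbb E\,d_H(N(u,I),Q_\zeta)^2\le I(u;u+e\mid\zeta)\le1/(4R).$$

Outside probability $4/R$, the law $Q_\zeta$ is therefore within distance $1/4$ of some $N(u_0,I)$. In that case $d_H(Q_\zeta,Q_\zeta+v)\ge1/2$ whenever $\|v\|\ge3$. For $0<\|v\|<3$, take $k=\lceil3/\|v\|\rceil\le6/\|v\|$ and use

$$\tfrac12\le d_H(Q_\zeta,Q_\zeta+kv)\le k\,d_H(Q_\zeta,Q_\zeta+v).\qquad\square$$

### 3.3. The cost of one scale

Define the rate–distortion function of the state by

$$\psi(a):=\min\{I(z;W):\ \mathbb E\,d_H(\nu_z,\nu_W)^2\le a^2\},$$

where $W$ takes values in the support of $z$. This function is nonincreasing, lies between $0$ and $\log|\mathcal Z|$, and does not depend on $T$.

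**Proposition 3.4 (One-scale increment).** *For each $T\in\mathcal T$,*

$$\psi(\delta)-\psi(\Delta)\ge(1-o(1))\,\tfrac12\,r(N,T)\log R,$$

*where $o(1)$ depends only on $R$ and tends to zero as $R\to\infty$.*

*Proof.* We perturb the last $T$ innovations, describe the perturbed state finely, and use the result as a coarse description of the original state.

Write $r=r(N,T)$ and $\sigma_k=\sigma_k(K_{N,T})$. We may assume $r\ge1$, so that $\sum_{k\ge r}\sigma_k^2>\Delta^2$. Choose $\theta$ such that the numbers $p_k:=\min(\sigma_k^2,\theta)$ sum to $\Delta^2$. Necessarily $\theta<\sigma_r^2$, and hence $p_k\le\theta\le\Delta^2/r$.

In a right singular basis of $K_{N,T}$, put

$$\xi_k':=\sqrt{1-p_k/\sigma_k^2}\;\xi_k+\sqrt{p_k/\sigma_k^2}\;g_k,$$

with fresh standard Gaussians $g_k$, and leave null directions unchanged. Replacing $\xi$ by $\xi'$ preserves the law of the past $\omega=(e_s)_{s\le0}$. Let $b'$ and $z'$ be the resulting block and state. Then

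$$\mathbb E\|\Gamma(b'-b)\|^2=\mathbb E\|K_{N,T}(\xi'-\xi)\|^2\le2\Delta^2 .$$

Draw $W$ from $z'$ through a channel attaining $\psi(\delta)$. By (3.4), for large $R$,

$$\big(\mathbb E\,d_H(\nu_z,\nu_W)^2\big)^{1/2}\le3\delta+\Delta/\sqrt2\le\Delta .$$

Since $I(\omega,\xi';W)=I(z';W)=\psi(\delta)$, the chain rule yields

$$\psi(\Delta)\le I(\omega;W)=\psi(\delta)-I(\xi';W\mid\omega).\tag{3.6}$$

To bound the last term, put $M=\log R$. Let $E$ be the event that $\zeta$ satisfies (3.5) and $d_H(\nu_W,Q_\zeta+\Gamma b')\le2M\delta$. By Lemma 3.3 and Markov's inequality,

$$\mathbb P(E)\ge1-4/R-M^{-2}.$$

Let $\mathbb P_0$ be the law under which $\xi'$ and $W$ keep their conditional distributions given $\omega$ but are conditionally independent. For fixed $(\omega,W)$ and large $R$, inequality (3.5) shows that $E$ confines $\Gamma b'$ to a set of diameter at most $\tau\Delta$, where $\tau=48M/\sqrt R$.

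Given $\omega$, the vector $\Gamma b'$ is Gaussian with principal variances $p_k$. Thus, for $\lambda>0$,

$$\mathbb P_0(E)\le e^{\lambda\tau^2\Delta^2}\prod_k(1+2\lambda p_k)^{-1/2}\le e^{\lambda\tau^2\Delta^2}(1+2\lambda\Delta^2/r)^{-r/2}.$$

The second step uses concavity of the logarithm and $p_k\le\Delta^2/r$. Choosing $\lambda=r/(2\tau^2\Delta^2)$ gives $\mathbb P_0(E)\le(80M/\sqrt R)^r$. By data processing for relative entropy,

$$I(\xi';W\mid\omega)\ge\mathbb P(E)\log\frac1{\mathbb P_0(E)}-\log2\ge(1-o(1))\tfrac r2\log R .$$

Now apply (3.6). □

*Proof of Theorem 2.5(i).* The value of $\delta$ at $T=R^j$ is the value of $\Delta$ at $T=R^{j-1}$. The increments in Proposition 3.4 therefore telescope:

$$\log|\mathcal Z|\ge(1-o(1))\,\tfrac12\log R\sum_{j=0}^Jr(N,R^j).$$

By (2.3), $r(N/R,T)\le r(N,R^j)$ for $R^{j-1}<T\le R^j$. The sum of $1/T$ over each such range is at most $\log R$. Hence $\log|\mathcal Z|\ge(1-o(1))\mathcal H(R^{J-1})$. Finally, $R^{J-1}\ge\varepsilon^{-1+\eta}$ for small $\varepsilon$. □

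## 4. A Machine Attaining the Bound

Assumption 2.4 is now in force. Fix an integer $J>1$ with $10/(J-1)<\eta$, and set

$$R:=\lceil\varepsilon^{-1/(J-1)}\rceil,\qquad N:=R^J,\qquad\kappa:=4\big(1+\|K_{N,\infty}\|_F^2\big)=R^{o(1)}.$$

Asymptotic notation refers to $R\to\infty$ with $J$ fixed. The machine restarts every $N$ steps. We first describe a real-valued randomized scheme for one such epoch, and then make it finite and deterministic.

### 4.1. Resolutions and windows

For a window length $U$, with $\sigma_k=\sigma_k(K_{N,U})$, define

$$\phi(U,\delta):=\frac12\sum_k\log\Big(1+\frac{\sigma_k^2}{\delta^2}\Big),\qquad f(U,\delta):=-\delta\,\partial_\delta\phi(U,\delta)=\sum_k\frac{\sigma_k^2}{\sigma_k^2+\delta^2}.$$

For $0\le j<J$, put $\Delta_j^2:=R^{j-J-2}$. Let $n_j$ be the least positive integer such that

$$\sum_{k>n_j}\sigma_k(K_{N,2R^{j+1}})^2\le\Delta_j^2/R,\tag{4.1}$$

and set $\delta_j^2:=\Delta_j^2/n_j$. For $U\le2R^{j+1}$, splitting the sums at $n_j$ gives

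$$f(U,\delta_j)\le\Big(1+\frac1R\Big)n_j,\qquad\phi(U,\delta_j)\le\frac{n_j}2\log\Big(1+\frac{\kappa}{\Delta_j^2}\Big)+\frac{n_j}{2R}.\tag{4.2}$$

Let $\pi_0:=1$ and $U_0:=0$. For $1\le j<J$, let $\pi_j:=R^{j-1}$. Divide $[R^j,2R^j]$ into $R$ intervals of length $\pi_j$. By (4.2) and the pigeonhole principle, one of them, denoted $[U_j,U_j^+]$, satisfies

$$\phi(U_j^+,\delta_{j-1})-\phi(U_j,\delta_{j-1})=O(n_{j-1}R^{-1}\log R).\tag{4.3}$$

Finally, set $U_J^+:=N$ and

$$I_j:=\phi(U_{j+1}^+,\delta_j)-\phi(U_j,\delta_j),\qquad0\le j<J .$$

**Lemma 4.1 (Total information budget).**

$$\sum_{j<J}\Big(I_j+\frac{n_j}2(1+\log\kappa)\Big)\le(1+o(1))\,\mathcal H(R^{J+9})+O(\log N).$$

*Proof.* Regrouping gives

$$\sum_{j<J}I_j=\phi(N,\delta_{J-1})+\sum_{j=1}^{J-1}\big[\phi(U_j^+,\delta_{j-1})-\phi(U_j,\delta_j)\big].$$

The first term is at most $2n_{J-1}\log R$ by (4.2). Up to the error (4.3), the $j$th bracket equals

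$$\int_{\delta_{j-1}}^{\delta_j}f(U_j,\delta)\,\frac{d\delta}\delta .$$

This is nonpositive if $\delta_j\le\delta_{j-1}$. Otherwise, note that $f$ decreases and $\delta^2f$ increases in $\delta$. On the range of integration, (4.2) then gives

$$f(U_j,\delta)\le\min\big\{(1+1/R)n_{j-1},\ 2Rn_{j-1}\delta_{j-1}^2/\delta^2\big\}.$$

Splitting at $\sqrt R\,\delta_{j-1}$ bounds the integral by $(1+o(1))\frac12n_{j-1}\log R$. Since $\log\kappa=o(\log R)$, the sum in the lemma is at most

$$(1+o(1))\,\tfrac12\log R\,\big(n_0+\dots+n_{J-2}+4n_{J-1}\big).$$

By (4.1), $n_j\le1+r(R^{J+9},T)$ whenever $R^{j+2}\le T\le R^{j+6}$. Sum this against $1/(2T)$ over $[R^{j+2},R^{j+3})$ for $j\le J-2$, and over $[R^{J+1},R^{J+5})$ for $j=J-1$. These ranges are disjoint, which proves the claim. □

### 4.2. The resampled history

At time $0\le t<N$, the scheme holds *virtual innovations* $\tilde e_1,\dots,\tilde e_t$. They define a virtual history $\tilde x_n:=\sum_{k<n}C_k\tilde e_{n-k}$ and the prediction

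$$\hat m_t:=\sum_{i=1}^tP_i\tilde x_{t+1-i}.$$

On reading $x_t$, the scheme appends $\tilde e_t:=x_t-\hat m_{t-1}$, so that $\tilde x_t=x_t$. Define the boundaries

$$\beta_j(t):=\max\{0,\ \pi_j\lfloor t/\pi_j\rfloor-U_j\}\quad(j<J),\qquad\beta_J(t):=0 .$$

For each $j<J$ with $\pi_j\mid t$, in decreasing order of $j$, the scheme then performs a *refresh*:

(a) Let $\xi$ list the virtual innovations in $(\beta_{j+1}(t),t]$, most recent first. Their number $U$ is at most $U_{j+1}^+$.

(b) Form $Y:=K_{N,U}\xi+\delta_jZ$, with a fresh standard Gaussian vector $Z$.

(c) Replace $\xi$ by a fresh sample $\xi'$ from its posterior given $Y$, computed under the prior $N(0,I)$.

*Register $j$* consists of the entries in $(\beta_{j+1}(t),\beta_j(t)]$. Thus a refresh at level $j$ writes into it the vector $\xi'_{\rm old}$ obtained by deleting the $U_j$ most recent entries of $\xi'$. This vector may be empty. Lower levels do not touch it, and it stays fixed until level $j$ is next due. Since $\beta_0(t)=t$, the registers together hold the whole virtual history.

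**Proposition 4.2 (Error and information of the ideal scheme).** *For large $R$, when the scheme is driven by the process $(x_t)$,*

$$\sum_{t=0}^{N-1}\mathbb E\|m_t^\star-\hat m_t\|^2\le\kappa,$$

*and every refresh at level $j$ satisfies*

$$I(Y;\xi'_{\rm old})\le I_j+\tfrac{n_j}2(1+\log\kappa).$$

*Proof.* Let $m_t^0:=\sum_{i\le t}P_ix_{t+1-i}$ and $D:=(\hat m_t-m_t^0)_{0\le t<N}$. The virtual history equals the observed history plus the changes made by refreshes. By (2.2), a refresh at time $t$ contributes the $n$th block of $K_{N,U}(\xi'-\xi)$ to $\hat m_{t+n-1}$. Numbering the refreshes in order of execution, we obtain

$$D=\sum_iL_i(\xi_i'-\xi_i),$$

where $L_i$ is the relevant $K_{N,U}$ with its rows shifted and truncated.

*Step 1: self-generated input.* Consider first the law $\mathbb Q$ under which $x_t=\hat m_{t-1}+\hat e_t$, with fresh standard Gaussians $\hat e_t$. Under $\mathbb Q$ the virtual innovations always form a standard Gaussian vector, since appending and posterior resampling both preserve this property.

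Put $\bar\xi_i:=\mathbb E_{\mathbb Q}[\xi_i\mid Y_i]$. The vector $\xi_i'-\bar\xi_i$ is independent of everything generated earlier. The vector $\xi_i-\bar\xi_i$ is independent of $Y_i$ and the untouched entries jointly, and hence of everything generated later. Each of these two families is therefore uncorrelated across $i$. At level $j$, each of the two vectors has an image under $K_{N,U}$ of mean square $\delta_j^2f(U,\delta_j)\le2\Delta_j^2$. It follows that

$$\mathbb E_{\mathbb Q}\|D\|^2\le4\sum_{j<J}\frac N{\pi_j}\,2\Delta_j^2\le\frac{8J}R\le\frac14 .\tag{4.4}$$

Also, $(Y,\xi')$ has the same law as $(Y,\xi)$. For a nonempty register this gives

$$I_{\mathbb Q}(Y;\xi'_{\rm old})=\phi(U,\delta_j)-\phi(U_j,\delta_j)\le I_j .$$

Write this information as $\frac12\sum_k\log(1+\gamma_k)$, where $\gamma_k/(1+\gamma_k)$ are the squared canonical correlations of $Y$ and $\xi'_{\rm old}$. These are dominated by the squared canonical correlations of $Y$ and $\xi'$, so $\gamma_k\le\sigma_k(K_{N,U})^2/\delta_j^2$.

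*Step 2: the true input.* Let $V$ consist of $y=(y_1,\dots,y_N)$ and all the standard Gaussian noises used inside the scheme. Every variable of the scheme is a fixed linear function of $V$.

Under $\mathbb Q$ we have $y=\hat e+D$. Thus $V=(I+L)V_0$, where $V_0$ is standard Gaussian and $\|L\|_F^2=\mathbb E_{\mathbb Q}\|D\|^2\le1/4$. Hence $\operatorname{Cov}_{\mathbb Q}V\succeq I/4$. Under the true law $\mathbb P$, identity (2.1) gives $\operatorname{Cov}_{\mathbb P}V\preceq(\kappa/4)I$. Consequently,

$$\operatorname{Cov}_{\mathbb P}V\preceq\kappa\operatorname{Cov}_{\mathbb Q}V .$$

By (4.4), the total prediction error under $\mathbb P$ is at most $2\|K_{N,\infty}\|_F^2+\kappa/2\le\kappa$.

The linear Gaussian channel $Y\mapsto\xi'_{\rm old}$ is the same under both laws, and its input covariance grows by a factor of at most $\kappa$. Therefore

$$I_{\mathbb P}(Y;\xi'_{\rm old})\le\frac12\sum_k\log(1+\kappa\gamma_k)\le I_j+\frac{n_j}2\log\kappa+\frac\kappa2\sum_{k>n_j}\gamma_k .$$

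By (4.1), the last term is at most $\kappa n_j/(2R)\le n_j/2$. □

### 4.3. Finite registers

The next lemma is a standard form of channel simulation; compare [11].

**Lemma 4.3 (Gaussian rejection sampling).** *Let $(Y,X)$ be jointly Gaussian with $I:=I(Y;X)<\infty$. Let $0<s\le1$, $\lambda\ge1$, and $a:=(1+s)I+\lambda/s$. From a random codebook of size $\lceil2\lambda e^a\rceil$, independent of $Y$, one can select a word whose conditional law given $Y$ is at mean total variation distance at most $4e^{-\lambda}$ from that of $X$.*

*Proof.* Let $\ell(Y,X)$ be the log-likelihood ratio of the joint law to the product law. In canonical coordinates, $\ell-I$ has the law of $\frac12\sum\varrho_k(g_k^2-g_k'^2)$, where $\varrho_k$ are the canonical correlations and $g_k,g_k'$ are independent standard Gaussians. Hence

$$\mathbb Ee^{s(\ell-I)}=\prod_k(1-s^2\varrho_k^2)^{-1/2}\le e^{s^2I}.$$

It follows that $p(Y):=\mathbb P(\ell>a\mid Y)$ has mean at most $e^{-\lambda}$.

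Draw the words independently from the law of $X$. Scan them in order, accepting each with probability $e^{\ell-a}\mathbf 1_{\{\ell\le a\}}$, and return the first accepted word. If none is accepted, return the first word. An accepted word has the desired law conditioned on $\ell\le a$. The total variation error is thus at most

$$p(Y)+e^{-2\lambda(1-p(Y))}\le3p(Y)+e^{-\lambda}.\qquad\square$$

*Proof of Theorem 2.5(ii).* At each refresh, generate $\xi'_{\rm old}$ by Lemma 4.3, applied to the law of $(Y,\xi'_{\rm old})$ in the ideal scheme under $\mathbb P$. Use a fresh codebook, $s=\eta/2$, and $\lambda=5\log N$. Then sample the rest of $\xi'$ from its exact conditional law. There are at most $JN$ refreshes. Coupling the modified and ideal schemes until their first disagreement, we find that they coincide throughout the epoch except with probability at most $4JN^{-4}$.

Project each reported prediction onto the ball of radius $N$. This projection is $1$-Lipschitz, and $m_t^\star$ has Gaussian tails. By Proposition 4.2, the mean error per step is at most

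$$2\kappa/N+O(N^{-2})\le R/N\le\varepsilon .$$

All internal randomness is independent of the input. Fix a realization for which this error bound holds, and reuse it in every epoch. By stationarity, every epoch has the same expected error.

The result is a deterministic time-invariant machine whose state consists of $t\bmod N$ and one codeword index per register. Proposition 4.2 and Lemmas 4.1 and 4.3 give

$$\mathcal B(\varepsilon)\le(1+\eta/2+o(1))\,\mathcal H(R^{J+9})+O(\log N).\tag{4.5}$$

For small $\varepsilon$ we have $R^{J+9}\le\varepsilon^{-1-\eta}$.

It remains to remove the logarithmic term. If $\operatorname{rank}K\ge n$, then some finite section has rank at least $n$. So there are $T_0$ and $c>0$ such that $r(N,T)\ge n$ for $T_0\le T\le cN$. Hence

$$\liminf_{N\to\infty}\mathcal H(N)/\log N\ge\tfrac12\operatorname{rank}K .\tag{4.6}$$

If the rank is infinite, (4.5) and (4.6) finish the proof.

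If the rank is zero, one state suffices. Suppose it is $n$ with $1\le n<\infty$. By (2.2) and Kronecker's theorem, there is a minimal realization $P_j=\mathsf C\mathsf A^{j-1}\mathsf B$ of dimension $n$. Minimality gives $\|\mathsf A^j\|=O(\sum_{i=1}^{2n}\|P_{j+i}\|)$. Since $P_t=K_{t0}$, Assumption 2.4 excludes eigenvalues of modulus at least one.

Choose a Euclidean norm in which $\mathsf A$ is a strict contraction. After each update $s\mapsto\mathsf As+\mathsf Bx_t$, project onto the ball of radius $\log(1/\varepsilon)$ and round to a $c\sqrt\varepsilon$-net of that ball. Contraction and Gaussian tails give defect at most $\varepsilon$ for a small constant $c$. Thus $\mathcal B(\varepsilon)\le(\frac n2+o(1))\log(1/\varepsilon)$, and (4.6) completes the proof. □

## 5. Explicit Memory Laws

### 5.1. Long memory

**Theorem 5.1 (Imported bound for Cauchy matrices).** *Let $X_{ts}=\lambda_t\mu_s/(t+s)$ for $1\le t\le N$ and $0\le s<T$. Then*

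$$\sigma_{k+1}(X)\le4\exp\Big(-\frac{\pi^2k}{\log(16T)}\Big)\sigma_1(X).$$

This is the Beckermann–Townsend bound [12, Section 4] for the intervals $[1-T,0]$ and $[1,N]$, whose cross-ratio $TN/(T+N-1)$ is at most $T$.

**Theorem 5.2 (Cubic law for FARIMA).** *Let $(x_t)$ be Gaussian with*

$$C(z)=g(z)\operatorname{diag}\big((1-z)^{-d_1},\dots,(1-z)^{-d_q}\big),\qquad|d_i|<\tfrac12,$$

*where $g$ is a real rational matrix and neither $g$ nor $g^{-1}$ has a pole in $|z|\le1$. Suppose that exactly $q_*\ge1$ of the $d_i$ are nonzero. Then*

$$\mathcal B(\varepsilon)\sim\frac{q_*}{24\pi^2}\log^3\frac1\varepsilon .$$

*Proof.* *Step 1: the scalar kernel.* Take $C(z)=(1-z)^{-d}$ with $d\ne0$. Then $(j+1)A_{j+1}=(j-d)A_j$ and $(j+1)C_{j+1}=(j+d)C_j$. Induction on $t$, with $t+s$ fixed, gives

$$K_{ts}=\frac{\lambda_t\mu_s}{t+s},\qquad\lambda_t=-\frac{tA_t}d,\qquad\mu_s=(s+1)C_{s+1}.$$

Both sequences have constant sign, with $\lambda_t\asymp t^{-d}$ and $|\mu_s|\asymp(s+1)^d$. Hence $\sum_sK_{ts}^2=O(1/t)$. So Assumption 2.4 holds and $\sigma_1(K_{N,T})^2=O(\log N)$.

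*Step 2: singular values.* Let $\log T/\log N\to\theta\in(0,1)$, and write $u=\log T$. We claim that, for each fixed $\alpha>0$,

$$\log\sigma_{\lfloor\alpha u\rfloor}(K_{N,T})=-(\pi^2\alpha+o(1))u .\tag{5.1}$$

The upper bound follows from Theorem 5.1.

For the lower bound, fix $\alpha'>\alpha$, and put $k=\lfloor\alpha'u\rfloor$ and $w=(u-\sqrt u)/(k+1)$. Consider the disjoint sets

$$S_i:=\mathbb Z\cap\big[e^{\sqrt u+iw},\,e^{\sqrt u+(i+1/2)w}\big]\subset[1,T),\qquad1\le i\le k .$$

For $t_i,s_i\in S_i$, Cauchy's determinant formula gives

$$\det[K_{t_is_j}]=\prod_iK_{t_is_i}\prod_{i<j}\frac{(1-t_i/t_j)(1-s_i/s_j)}{(1+t_i/s_j)(1+s_i/t_j)} .$$

All these determinants have the same sign. The factor indexed by $i<j$ is at least $\tanh^2((j-i-\frac12)w/2)$. By convexity,

$$\sum_{l\ge1}-\log\tanh\frac{(l-\frac12)w}2\le\frac1w\int_0^\infty-\log\tanh\frac v2\,dv=\frac{\pi^2}{4w}.$$

Compress $K_{N,T}$ on both sides to the normalized indicators of the sets $S_i$. By multilinearity, the determinant of the compression is $\prod_i|S_i|$ times an average of the determinants above. Since $|S_i|\,|K_{t_is_i}|$ is bounded below by a positive constant,

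$$\sum_{i\le k}\log\sigma_i\ge-\frac{\pi^2k}{2w}-O(k)=-\frac{\pi^2\alpha'^2}2u^2-o(u^2).$$

For $m=\lfloor\alpha u\rfloor$, Theorem 5.1 gives $\sum_{i\le m}\log\sigma_i\le-\frac12\pi^2\alpha^2u^2+o(u^2)$. Subtracting, and using monotonicity of the singular values, we get

$$\log\sigma_m\ge-\tfrac12\pi^2(\alpha+\alpha')u-o(u).$$

Letting $\alpha'\downarrow\alpha$ proves (5.1).

*Step 3: the harmonic sum.* Suppose $g=I_q$. Then $K$ is a direct sum of $q_*$ kernels of the above form and zero blocks. The rank $r(N,T)$ is at least the number of singular values exceeding $\sqrt{T/N}$, which (5.1) determines to first order. Summing the geometric bound of Theorem 5.1 in each block gives the matching upper bound. Thus

$$\frac{r(N,T)}{\log^2N}\longrightarrow\frac{q_*\,\theta(1-\theta)}{2\pi^2}\qquad\text{when }\frac{\log T}{\log N}\to\theta\in(0,1).$$

Theorem 5.1 also shows that $r(N,T)=O(\log^2N)$ uniformly in $T\le N$. Therefore

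$$\frac{\mathcal H(N)}{\log^3N}\longrightarrow\frac{q_*}{4\pi^2}\int_0^1\theta(1-\theta)\,d\theta=\frac{q_*}{24\pi^2}.$$

*Step 4: rational mixing.* Write $x_t=\sum_ig_ix^0_{t-i}$, where $x^0$ is the unmixed process. The variables (2.1) of the two processes are related by

$$y_t=y_t^0+\sum_{j=0}^{t-1}A_jv_{t-j},\qquad v_n:=\sum_{i\ge n}g_ix^0_{n-i}.$$

Since $g$ is rational, the coordinates of the $v_n$ span a finite-dimensional space. So $K$ changes by a matrix of finite rank, $r(N,T)$ changes by $O(1)$, and $\mathcal H(N)$ changes by $O(\log N)$.

The $L^2$ norms of the $v_n$ decay exponentially, and $\|A_j\|=O((j+1)^{-1/2})$. The additional term thus has variance $O(1/t)$, and Assumption 2.4 persists. Corollary 2.6 now applies. □

### 5.2. Rapidly decaying coefficients

**Proposition 5.3 (Memory from Hankel singular values).** *Under Assumption 2.1, suppose that $A_j$ and $C_j$ decay faster than every power of $j$. Suppose also that the singular values $s_k$ of $[A_{t+i}]_{t\ge1,i\ge0}$ satisfy $-\log s_k\sim ak^\gamma$, with $a,\gamma>0$. Then*

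$$\mathcal B(\varepsilon)\sim\frac{\gamma}{2(\gamma+1)(2a)^{1/\gamma}}\Big(\log\frac1\varepsilon\Big)^{1+1/\gamma}.$$

*Proof.* The Toeplitz factor in (2.2) is bounded and boundedly invertible, so $\sigma_k(K)\asymp s_k$. In particular, Assumption 2.4 holds, and $r(N,T)=O(\log^{1/\gamma}N)$ uniformly in $T$.

If $\log T/\log N\to\theta\in(0,1)$, the part of $K$ outside $K_{N,T}$ has Frobenius norm $O(N^{-2})$. Hence $r(N,T)\sim((1-\theta)\log N/(2a))^{1/\gamma}$. Integrate in $\theta$ and apply Corollary 2.6. □

### 5.3. State dimension does not determine memory

**Proposition 5.4 (The price of slow resonances).** *Fix $0<a<2$ and put $\ell_k=e^{ak}$. Consider the scalar Gaussian autoregression with unit innovation variance and coefficients*

$$P_{n+1}=c\sum_{k\ge1}e^{-k}\ell_k^{-1/2}e^{-n/\ell_k}\cos(n/k),\qquad n\ge0,$$

*where $c>0$ is small enough that $\sum|P_n|<1$. The least dimension of a stable linear time-invariant predictor with defect at most $\varepsilon$ is asymptotic to $\log(1/\varepsilon)$ for every $a$, whereas*

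$$\mathcal B(\varepsilon)\sim\frac{2+a}8\log^2\frac1\varepsilon .$$

*Proof.* Both $C$ and $C^{-1}$ are bounded in the disc, so the singular values of $K_{N,T}$ and $\Gamma_{N,T}$ are uniformly comparable. The $\ell^2$ norm of $(P_n)_{n>L}$ is $O(\sum_ke^{-k}\sqrt{\ell_k/L})=O(L^{-1/2})$, which gives Assumption 2.4.

Put $\Lambda=\frac12\log N$. The $k$th term contributes two rank-one matrices to $\Gamma_{N,T}$, with poles $e^{-1/\ell_k\pm i/k}$. The terms with $k>\Lambda+\sqrt\Lambda$ have total Frobenius norm $o(\sqrt{T/N})$, so $r(N,T)=O(\Lambda)$ for all $T$. The terms with $k<\sqrt\Lambda$ have total rank $O(\sqrt\Lambda)$.

Now let $T\ge e^{\sqrt\Lambda}$. The remaining frequencies are separated by at least a constant times $\Lambda^{-2}$. Their exponential vectors, of length $T$ or $N$, therefore have mutual inner products $O(\Lambda^2)$, while their squared norms exceed every power of $\Lambda$. The normalized Gram matrices thus tend to the identity.

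The squared singular values of this part are consequently comparable to $e^{-2k}\min(T,\ell_k)$, each taken twice. These numbers decrease geometrically, so

$$r(N,T)=2\,\#\{k\le\Lambda:\ \log T<2\Lambda-(2-a)k\}+O(\sqrt\Lambda).\tag{5.2}$$

It follows that

$$\mathcal H(N)\sim\sum_{k\le\Lambda}\big(2\Lambda-(2-a)k\big)\sim(1+a/2)\Lambda^2,$$

and Corollary 2.6 gives the memory law.

Keeping the first $\frac12\log(1/\varepsilon)+O(1)$ terms, with two real states each, gives the upper bound on dimension. For the lower bound we argue as in [1, Theorem 11.4]. An $r$-dimensional linear predictor with defect $\varepsilon$ yields an approximation of $K_{N,T}$ of rank at most $r$ and squared Frobenius error $O(T\varepsilon)$. Thus $r\ge r(N,T)$ when $N$ is a small constant multiple of $1/\varepsilon$. Now use (5.2) with $T=\lceil e^{\sqrt\Lambda}\rceil$. □

### 5.4. Interpretation

For a causal invertible scalar Gaussian FARIMA process with $0<|d|<\frac12$, Theorem 5.2 says that the best defect achievable with $b$ retained bits is

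$$\boxed{\ \exp\Big(-(1+o(1))\,\big(24\pi^2\,b\log2\big)^{1/3}\Big).\ }$$

The three resources thus obey three different laws. A context of length $L$ gives defect of order $1/L$ [1], a linear state of dimension $r$ gives $e^{-\Theta(\sqrt r)}$ for $0<d<\frac12$ [2], and bits give a cube root in the exponent. Gating, selectivity and depth cannot improve the last law or its constant, provided that everything carried between observations is counted.

## 6. Remaining Targets

Three questions are left open.

(1) When $\mathcal H$ grows polynomially, Theorem 2.5 identifies the exponent of $\mathcal B$ but not its leading constant.

(2) Without Assumption 2.4, only the lower bound is proved. Windows much longer than $1/\varepsilon$ may then contribute.

(3) The machine of Section 4 searches codebooks of exponential size. We do not know whether the same memory can be attained in general with a number of operations per step that is polynomial in the number of bits.
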